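\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\subhead}[1]{\par\smallskip\noindent{\bf #1}\par\nopagebreak\noindent\ignorespaces}
\newenvironment{stmt}[1]{\par\smallskip\noindent{\bf #1.}\ \itshape}{\par\smallskip}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Exact correspondence of solutions and stabilities between phase
oscillator networks and classical XY models with arbitrary symmetric
infinite-range interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
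We compare a network of phase oscillators with a one-humped frequency density
$g$ and the classical XY model at temperature $T$. Uezu, Kimoto, Kiyokawa and
Okada proved that the solutions of the two models correspond for the uniform
and Mexican-hat type interactions, and left the correspondence of stabilities
open. We treat every bounded symmetric infinite-range interaction, of any rank
and sign. We construct an explicit one-humped density $g_T$ for which the two
models have the same solutions, and each solution has the same number of
unstable directions in both. No other one-humped density has this property,
even within the Mexican-hat family. For every one-humped density, we prove that
the unstable eigenvalues of the linearized oscillator dynamics are real, and
that their number is the Morse index of the XY free energy with its integration
kernel replaced by that of the network. As an application, we show that the
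continuous solution of the associative memory model has no exponentially
growing mode.
\end{abstract}

\maketitle

The Kuramoto model \cite{kuramoto} describes how oscillators with different
natural frequencies lock their phases, and the classical XY model describes how
planar spins order against thermal noise. Uezu, Kimoto, Kiyokawa and Okada
\cite{ukko} discovered that, for infinite-range interactions of finite rank
with positive coefficients, the self-consistent equations (SCEs) of the former
and the saddle point equations (SPEs) of the latter differ only in one scalar
function, the integration kernel. For one-humped frequency densities they
proved a one to one correspondence of solutions for two interactions, the
uniform one and the Mexican-hat type one. Corresponding solutions there have
the same form, but in general different order parameters. The correspondence of
stabilities was posed as a problem. Later, Kimoto and Uezu \cite{ku} asked how
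far the correspondence extends, and tested it numerically for a spin glass
interaction.

Stability in the oscillator network has been studied separately. For the
uniform interaction and one-humped densities, Mirollo and Strogatz \cite{ms}
found the spectrum of the partially locked state. Characteristic equations for
general densities appear in Refs.~\cite{ow,dfg}, and Dietert, Fernandez and
G\'erard-Varet \cite{dfg} deduced nonlinear stability for analytic densities.
For non-uniform interactions, there are results on the incoherent state
\cite{cm}, and on particular interactions with the Lorentzian density
\cite{owl,kls}, to which the Ott--Antonsen reduction \cite{oa} applies.

In this paper, we extend the correspondence to all bounded symmetric
interactions, to all solutions, and to their stabilities. First, we construct a
one-humped density $g_T$ whose kernel equals that of the XY model (Theorem~1).
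Next, for every one-humped density and every interaction, we show that the
number of unstable eigenvalues of a solution is a Morse index determined by the
kernel (Theorem~2). Our main result is Theorem~3: the two models have the same
solutions and stabilities for every interaction if and only if $g=g_T$. In the
course of its proof, we show that a weaker correspondence, that of the stable
solutions, holds for every one-humped density when there are at most two order
parameters. We end with the associative memory type interaction. All statements
concern the $N=\infty$ equations, and stability is meant in the linear sense
defined below.

\head{Oscillator network and its stationary states}
The phases obey
\begin{equation}
\frac{d\phi_j}{dt}=\omega_j+\frac1N\sum_{k=1}^N
J(\theta_j,\theta_k)\sin(\phi_k-\phi_j).
\label{ode}
\end{equation}
The sites $\theta$ are distributed over a probability space $X$, and
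$\bra\cdot\ket$ is the average over $X$. An {\it interaction} is any real,
symmetric, bounded measurable function $J(\theta,\theta')$. We also write $J$
for its integral operator, which is compact and self-adjoint on $L^2(X)$.

The frequencies are independent of the sites and have a probability density
$g$, whose center is moved to $0$ by a rotating frame. We call $g$
{\it one-humped} if it is even, non-increasing on $[0,\infty)$, continuous at
$0$, and $g(\omega)<g(0)$ for $\omega\ne0$. This includes the densities of
Ref.~\cite{ukko}. Densities which agree almost everywhere are identified.

Let $m(\theta)$ be the mean of $e^{i\phi}$ at the site $\theta$, and let
$h=Jm=Ae^{i\alpha}$ be the local field, with $\alpha=0$ where $A=0$. The
function $A$ is bounded. In a stationary field, $\psi=\phi-\alpha$ moves with
velocity $v=\omega-A\sin\psi$. As in Refs.~\cite{kuramoto,ukko}, its law
$\rho_{A,\omega}$ is the point mass at the stable point $\arcsin(\omega/A)$ if
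$|\omega|<A$. If $|\omega|>A$, it has the density $\nu/(2\pi|v|)$, where
$\nu=\sqrt{\omega^2-A^2}$. We put
\begin{equation}
s=\begin{cases}\sqrt{A^2-\omega^2},&|\omega|\le A,\\
-i\,{\rm sgn}(\omega)\,\nu,&|\omega|>A,\end{cases}
\qquad z=\frac{A}{s-i\omega}.
\end{equation}
In the locked case $z=e^{i\psi}$, and in the drifting case $\nu/(2\pi|v|)$ is
the Poisson kernel at $z$. Thus $|z|\le1$, and
\begin{equation}
\int\varphi(e^{i\psi})\,d\rho_{A,\omega}=\varphi(z)
\label{poisson}
\end{equation}
for every $\varphi$ holomorphic near the closed unit disk. The change
$\omega\to-\omega$ conjugates $s$ and $z$, and $z$ is imaginary for
$|\omega|>A$. Therefore $m=e^{i\alpha}\int gz\,d\omega=\bar g(A)h$, where
\begin{equation}
\bar g(A)=2\int_0^{\pi/2}g(A\sin\psi)\cos^2\psi\,d\psi .
\label{bar}
\end{equation}

\head{XY model and its free energy}
The Hamiltonian is
$-N^{-1}\sum_{j<k}J(\theta_j,\theta_k)\cos(\phi_j-\phi_k)$, and $\beta=1/T$.
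A spin in the field $h$ has the von Mises distribution, with mean
$m=\bar u_\beta(A)h$. Here
\begin{equation}
\bar u_\beta(A)=\frac{r(\beta A)}{A},\qquad r(x)=\frac{I_1(x)}{I_0(x)},
\end{equation}
and $I_n$ is the modified Bessel function. Hence the SCE and the SPE are both of
the form \cite{ukko}
\begin{equation}
h=J\bigl[K(|h|)h\bigr],
\label{sce}
\end{equation}
with the kernels $K=\bar g$ and $K=\bar u_\beta$, respectively. We put
$M(A)=AK(A)$. In both models, $M$ is $C^1$ on $[0,\infty)$ and
\begin{equation}
M'>0,\qquad M(\infty)=1,\qquad AK'=M'-K<0\quad\text{for }A>0 .
\label{props}
\end{equation}
For the network, $M=\int_{-A}^Ag\sqrt{1-\omega^2/A^2}\,d\omega$, and
(\ref{props}) follows from
\begin{align}
M'&=2\int_0^{\pi/2}g(A\sin\psi)\sin^2\psi\,d\psi,\label{Mprime}\\
K-M'&=2\int_0^{\pi/4}\bigl[g(A\sin\psi)-g(A\cos\psi)\bigr]\cos2\psi\,d\psi .
\nonumber
\end{align}
For the XY model, $r'$ is the variance of $\cos\psi$, and $r(\infty)=1$. The
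inequality $xr'<r$ is recalled after Eq.~(\ref{wd}) below.

Let $U(y)=\int_0^yM^{-1}(y')\,dy'$. The solutions of (\ref{sce}) are the fields
$h=Jm$ of the critical points of
\begin{equation}
\mathcal F[m]=\bra U(|m|)\ket-\tfrac12(m,Jm),
\label{free}
\end{equation}
where complex numbers are regarded as plane vectors and $(\cdot,\cdot)$ is the
inner product of $L^2(X;\mathbb R^2)$. For $K=\bar u_\beta$, $U$ is the
Legendre transform of $T\log I_0(\beta A)$, so that $\mathcal F$ is the
mean-field free energy. For $K=\bar g$, we take (\ref{free}) as a definition.

The Jacobian of $h\mapsto K(|h|)h$ is $\chi_0=\diag(M'(A),K(A))$ in the frame
$(e^{i\alpha},ie^{i\alpha})$. The second variation of $\mathcal F$ is
$\chi_0^{-1}-J$. Its Morse index is the finite number
\begin{equation}
n_K(h)=\text{number of eigenvalues of }\chi_0^{1/2}J\chi_0^{1/2}
\text{ greater than }1,
\label{index}
\end{equation}
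counted with multiplicity. A solution of the XY model is called {\it stable} if
its index is $0$. Marginal directions are allowed, since the global rotation
gives one whenever $h\neq0$.

\head{Interactions with finitely many order parameters}
The class considered in Ref.~\cite{ukko} is
\begin{equation}
J(\theta,\theta')=\sum_{l=1}^La_lq_l(\theta)q_l(\theta'),\qquad a_l>0,
\label{finite}
\end{equation}
where we may take the bounded real functions $q_l$ linearly independent. We need
this class only for the converse part of Theorem~3 and for the examples. Here
$h=\sum_lc_lq_l$, and $c_l/a_l=\bra q_lm\ket$ are the complex order parameters.
Equation (\ref{sce}) reads
\begin{equation}
Sc=0,\qquad S_{ll'}=\delta_{ll'}/a_l-\bra K(A)q_lq_{l'}\ket .
\end{equation}
It is the critical point equation of the $C^2$ function
\[
\Phi(c)=\sum_l\frac{|c_l|^2}{2a_l}-\Bigl\bra\int_0^{|h|}M(A)\,dA\Bigr\ket .
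\]
For $e\in\mathbb C^L$ and $b=\sum_le_lq_l$, the Hessian of $\Phi$ is
\begin{equation}
\cH(e)=\sum_l\frac{|e_l|^2}{a_l}-(b,\chi_0b)
=e^*Se+\bigl\bra\varpi(A)\,(\re\bar hb)^2\bigr\ket,
\label{hess}
\end{equation}
where $\varpi(A)=-K'(A)/A>0$, and the last integrand is $0$ where $A=0$.
Write $J=CC^*$ with $Ce=\sum_l\sqrt{a_l}\,e_lq_l$. The operators
$\chi_0^{1/2}CC^*\chi_0^{1/2}$ and $C^*\chi_0C$ have the same non-zero
eigenvalues. Hence $n_K(h)$ is also the Morse index of $\cH$.

\head{Exact correspondence of the kernels}
We look for a density with $\bar g=\bar u_\beta$. Equation (\ref{bar}) is an
integral equation of Abel type, and the classical inversion gives a candidate.
With $w(x)=xr(x)$, it is
\begin{equation}
g_T(\omega)=\frac1T\,g_1\Bigl(\frac\omega T\Bigr),\qquad
g_1(\omega)=\frac1\pi\int_0^{\pi/2}w''(\omega\sin\psi)\sin\psi\,d\psi .
\label{gT}
\end{equation}
Since $w''$ changes sign, it is not evident that $g_1$ is positive or
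one-humped.

\begin{stmt}{Theorem 1}
The function $g_T$ is an even, positive, real analytic probability density,
with $g_T'(\omega)<0$ for $\omega>0$. It is the only bounded even density with
$\bar g=\bar u_\beta$. Moreover, $g_T(0)=1/(\pi T)$, and
$g_T(\omega)\sim T/(2\pi\omega^2)$ as $\omega\to\infty$.
\end{stmt}

The value at $0$ agrees with the relation $T\Leftrightarrow1/(\pi g(0))$ of
Ref.~\cite{ukko}.

\subhead{An inequality for the Bessel ratio}
The proof rests on the following lemma. Comparison arguments for the Riccati
equation are a standard way to bound Bessel ratios; see, e.g.,
Ref.~\cite{segura}.

\begin{stmt}{Lemma 1}
$E(x)=-\bigl(x^4r''(x)\bigr)'$ is positive for all $x>0$.
\end{stmt}

\pf In this proof a dot denotes $x\,\partial_x$. We put $d=x^2r'$ and
$\tau=d/w$, so that $w,d,\tau>0$. The Riccati equation $r'=1-r/x-r^2$ says that
$d=x^2-w-w^2$, and it gives
\begin{equation}
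\dot w=w+d,\qquad\dot d=w+d-2wd,\qquad\dot\tau=1-\tau^2-2d .
\label{wd}
\end{equation}
In particular, $w-d$ increases from $0$, which is the inequality $xr'<r$ used
in (\ref{props}). From $r=x/2-x^3/16+\cdots$ we have $d\to0$, $\tau\to1$ and
$E\sim15x^4/8$ as $x\to0$.

First, let $Y=\frac12+\tau-\tau^2-d$. Equation (\ref{wd}) gives
\[
\dot Y=2\bigl(\tau-\tfrac12\bigr)^2+(1-2\tau-2w)Y .
\]
Since $Y\to\frac12$ as $x\to0$, $Y$ stays positive. That is,
\begin{equation}
d<\tfrac12+\tau-\tau^2\qquad(x>0).
\label{barrier}
\end{equation}

Next, $-x^3r''=2d-\dot d=2wd-w+d$. Applying $1+x\partial_x$, we get
\begin{align}
E&=2(w+d)^2-4w^2d-w+d\nonumber\\
&=-\frac w\tau\Bigl\{2d\bigl[2d-(1+\tau)^2\bigr]+\tau(1-\tau)\Bigr\}.
\label{E}
\end{align}
One more differentiation gives
\begin{align}
\dot E+2wE&=8(w+d)^2-12wd(w+d)-2w^2\nonumber\\
&=12w^2(1+\tau)
\Bigl[\frac12+\frac{2\tau}3+\frac{\tau}{6(1+\tau)}-d\Bigr].
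\end{align}
Suppose that $E$ has a positive zero, and consider the first one. There
$\dot E\le0$, so that
\begin{equation}
d\ge\frac12+\frac{2\tau}3+\frac{\tau}{6(1+\tau)} .
\label{lower}
\end{equation}
Together with (\ref{barrier}), this implies $6\tau^2+4\tau<1$, and hence
$\tau<1/5$. Then (\ref{lower}) gives $2d\ge1+29\tau/18>1+8\tau/5$. The function
$t[t-(1+\tau)^2]$ increases for $t\ge1$, because $(1+\tau)^2<2$. Thus the
expression in braces in (\ref{E}) exceeds
\[
\Bigl(1+\frac{8\tau}5\Bigr)\Bigl(-\frac{2\tau}5-\tau^2\Bigr)+\tau(1-\tau)
=\frac{\tau}{25}\,(15-66\tau-40\tau^2),
\]
which is positive for $0<\tau\le1/5$. This contradicts $E=0$. \done

\subhead{Proof of Theorem 1}
By scaling we may take $T=1$. The function $r$ is odd and holomorphic in a
strip around the real axis. Hence $g_1$ is even and holomorphic in that strip,
and the identities below may be checked on Taylor coefficients. Let
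$r=\sum_{n\ge0}r_nx^{2n+1}$ and $\sigma_k=\int_0^{\pi/2}\sin^k\psi\,d\psi$.
We use
\[
(k+2)\sigma_{k+2}=(k+1)\sigma_k,\qquad(k+1)\sigma_k\sigma_{k+1}=\pi/2 .
\]
The series of $g_1$ and $E$ are
\begin{align*}
g_1(\omega)&=\frac1\pi\sum_nr_n(2n+2)(2n+1)\sigma_{2n+1}\,\omega^{2n},\\
E(x)&=-\sum_nr_n(2n+3)(2n+1)(2n)\,x^{2n+2}.
\end{align*}
The transform (\ref{bar}) multiplies the coefficient of $\omega^{2n}$ by
$2\sigma_{2n}/(2n+2)$. Therefore $\bar g_1(A)=r(A)/A$. The same series give
\begin{equation}
\omega^3g_1'(\omega)=-\frac1\pi\int_0^{\pi/2}E(\omega\sin\psi)\sin\psi\,d\psi .
\label{gprime}
\end{equation}
By Lemma~1, $g_1'<0$ on $(0,\infty)$. Let $\ell\ge-\infty$ be the limit of
$g_1$ at infinity. By monotone convergence $\bar g_1(A)\to\pi\ell/2$, while
$r(A)/A\to0$. Thus $\ell=0$ and $g_1>0$. Letting $A\to\infty$ in
$r(A)=\int_{-A}^Ag_1\sqrt{1-\omega^2/A^2}\,d\omega$, we obtain $\int g_1=1$.

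The value $g_1(0)=1/\pi$ follows from $r_0=1/2$. At infinity, $r$ has the
asymptotic series $1-1/(2x)-\cdots$. By the Riccati equation its derivatives
also have asymptotic series, so termwise differentiation is allowed and
$E\to1$. Equation (\ref{gprime}) then gives $g_1'\sim-1/(\pi\omega^3)$, and the
stated tail follows.

Finally, for any bounded measurable $f$ on $(0,\infty)$ and $t>0$, Fubini's
theorem gives
\begin{equation}
\int_0^\infty A^3e^{-tA^2}\bar f(A)\,dA
=\frac{\sqrt\pi}{2t^{3/2}}\int_0^\infty e^{-t\omega^2}f(\omega)\,d\omega ,
\label{inj}
\end{equation}
where $\bar f$ is the transform (\ref{bar}) of $f$. By the uniqueness of Laplace
transforms, $\bar f$ determines $f$. \done

\head{Correspondence of stabilities}
Equality of the kernels does not by itself say anything about stability. The
network contains drifting oscillators, and its linearization is not
self-adjoint. We now let $g$ be any one-humped density, and fix an interaction
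$J$ and a solution $h$ of the SCE.

\subhead{Linearized dynamics}
Let $f(t,\theta,\omega,\psi)$ be an infinitesimal displacement of the
oscillator which is at $\psi$ at time $t$ in the unperturbed motion. We take
$f$ in the space $L^2$ of the stationary law of $(\theta,\omega,\psi)$, and
impose no ansatz on it. With $\mathbf t=(-\sin\phi,\cos\phi)$, the change of
$m$ is
\[
(Bf)(\theta)=\int\!\!\int\mathbf t\,f\,d\rho_{A,\omega}\,g(\omega)\,d\omega .
\]
A change $b$ of the field changes the velocity by $b\cdot\mathbf t=B^*b$. Thus
the variational equation of (\ref{ode}) at $N=\infty$ is
\begin{equation}
\partial_tf=\cL f,\qquad\cL=\cL_0+B^*JB,\qquad
\cL_0=-v\,\partial_\psi-A\cos\psi .
\end{equation}
Here $-v\partial_\psi$ is the skew-adjoint generator of the measure preserving
flow $\psi_0\mapsto\psi_t$. It vanishes on the locked oscillators. For spectral
questions we complexify, so that $Bf\in L^2(X;\mathbb C^2)$. We call $h$
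{\it stable} in the network if $\cL$ has no spectrum in $\re\lambda>0$.

\begin{stmt}{Theorem 2}
For every one-humped $g$, every interaction $J$ and every solution $h$ of the
SCE, the spectrum of $\cL$ in $\re\lambda>0$ consists of real semisimple
eigenvalues. Their total multiplicity is $n_{\bar g}(h)$. If $n_{\bar g}(h)=0$,
then $\|e^{t\cL}\|=O(e^{\epsilon t})$ as $t\to\infty$ for every $\epsilon>0$.
\end{stmt}

\subhead{Response of a single site}
The variable $\zeta=e^{i\psi}$ obeys $d\zeta/dt=i\omega\zeta+A(1-\zeta^2)/2$.
As is well known \cite{mms}, its flow $\Gamma_t$ consists of M\"obius maps of
the disk. The point $z$ is fixed, and $\Gamma_t'(z)=e^{(i\omega-Az)t}=e^{-st}$.
The semigroup of $\cL_0$ is
\[
(e^{t\cL_0}f)(\psi_t)=\frac{\partial\psi_t}{\partial\psi_0}\,f(\psi_0).
\]
For locked oscillators the factor is $e^{-st}\le1$. For drifting ones,
$\Gamma_t(\zeta)=(a\zeta+c)/(c\zeta+\bar a)$, with $c=A\sin(\nu t/2)/\nu$ and
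$|a|^2=1+c^2$. The factor is then at most $(|a|+|c|)^2\le(1+At)^2$. Hence
\begin{equation}
\|e^{t\cL_0}\|\le(1+t\sup A)^2,
\label{poly}
\end{equation}
and $R(\lambda)=(\lambda-\cL_0)^{-1}$ exists for $\re\lambda>0$.

Let us compute $\chi(\lambda)=BR(\lambda)B^*$. We write a real plane vector in
the frame $(e^{i\alpha},ie^{i\alpha})$ as a complex number $b$. By
(\ref{poisson}), the contribution of the frequency $\omega$ to
$Be^{t\cL_0}B^*b$ is
\[
\int ie^{i\psi_t}\frac{\partial\psi_t}{\partial\psi_0}\im(be^{-i\psi_0})\,
d\rho_{A,\omega}
=\int\Gamma_t'(\zeta)\,\frac{b-\bar b\zeta^2}2\,d\rho_{A,\omega}
=e^{-st}\,\frac{b-\bar bz^2}2 .
\]
Since $g$ is even, the integrals $\int ge^{-st}(1\mp z^2)\,d\omega$ are real.
It follows that $\chi(\lambda)$ is the multiplication by
$\diag(\chi_\parallel,\chi_\perp)$ in this frame, where
\begin{equation}
\chi_\parallel=\int\frac{1-z^2}{2(\lambda+s)}\,g\,d\omega,\qquad
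\chi_\perp=\int\frac{1+z^2}{2(\lambda+s)}\,g\,d\omega .
\label{chi}
\end{equation}
Both are continuous in $A\ge0$ and bounded by $1/\re\lambda$. These functions
occur in the characteristic equations of the uniform interaction
\cite{ms,ow,dfg}. The use of the monotonicity of $g$ to exclude their unstable
roots is due to Mirollo and Strogatz \cite{ms}. We need the following form of
this idea, for every value of $A$.

\begin{stmt}{Lemma 2}
Let $A\ge0$, and let $\chi_\bullet$ be $\chi_\parallel$ or $\chi_\perp$.

{\rm(i)} If $\re\lambda>0$ and $\im\lambda\ne0$, then
$\im\lambda\,\im\chi_\bullet(\lambda)<0$.

{\rm(ii)} If $\lambda>0$, then $\chi_\bullet(\lambda)>0$ and
$\chi_\bullet'(\lambda)<0$.

{\rm(iii)} As $\lambda\downarrow0$, $\chi_\parallel\to M'(A)$ and
$\chi_\perp\to K(A)$.
\end{stmt}

\pf We pair $\omega$ with $-\omega$ in (\ref{chi}), and use $\nu$ as the
variable for $\omega>A$. This gives
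\begin{equation}
\chi_\bullet=\int_0^A\frac{2g(\omega)P_\bullet}{\lambda+s}\,d\omega
+\int_0^\infty g\bigl(\sqrt{A^2+\nu^2}\bigr)\,W_\bullet\,
\frac{2\lambda\,d\nu}{\lambda^2+\nu^2},
\label{rep1}
\end{equation}
where, with $p=\nu/\sqrt{A^2+\nu^2}$,
\[
P_\parallel=\frac{\omega^2}{A^2},\quad P_\perp=\frac{s^2}{A^2},\quad
W_\parallel=\frac p{1+p},\quad W_\perp=\frac{p^2}{1+p}.
\]
In particular, $\chi_\bullet>0$ for $\lambda>0$. Let $\lambda\downarrow0$. If
$A>0$, the first term tends to (\ref{Mprime}) or (\ref{bar}) by monotone
convergence. The second tends to $0$, because $gW_\bullet$ is bounded and
vanishes as $\nu\to0$. If $A=0$, then $W_\bullet=1/2$, and the limit is
$\pi g(0)/2=K(0)=M'(0)$. This proves (iii).

We claim that the right-hand side of (\ref{rep1}) equals $\pi/2$ when $g$ is
replaced by $1$. For $A=0$ this is the identity
\begin{equation}
\int_0^\infty\frac{\lambda\,d\nu}{\lambda^2+\nu^2}=\frac\pi2 .
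\label{half}
\end{equation}
For $A>0$, the principal branch of $s=\sqrt{A^2-\omega^2}$ extends $s$
holomorphically to $\im\omega>0$, continuously up to the real axis, with
$\re s\ge0$. The function $z$ extends as well, since
$(s-i\omega)(s+i\omega)=A^2$. At infinity,
\[
\frac{1\mp z^2}{2(\lambda+s)}=\frac{i}{2\omega}+O(|\omega|^{-2}).
\]
Deforming a long symmetric interval into the upper semicircle proves the claim.

We subtract $g(A)$ times this identity from (\ref{rep1}) and use (\ref{half}).
The result is (\ref{rep1}) with $g(\omega)-g(A)$ in place of $g(\omega)$ in the
first term, and with
\[
V(\nu)=\tfrac12g(A)-\Bigl[g(A)-g\bigl(\sqrt{A^2+\nu^2}\bigr)\Bigr]W_\bullet
\]
in place of $gW_\bullet$ in the second. The bracket and $W_\bullet$ are
non-negative and non-decreasing in $\nu$, and they tend to $g(A)$ and $1/2$.
Thus $V$ is bounded, non-increasing, and tends to $0$. Integration by parts
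gives
\begin{equation}
\chi_\bullet=\int_0^A\frac{2[g(\omega)-g(A)]P_\bullet}{\lambda+s}\,d\omega
+\int_{(0,\infty)}2\arctan\frac\nu\lambda\;\bigl(-dV(\nu)\bigr).
\end{equation}
So $\chi_\bullet$ is a superposition, with non-negative weights, of the
functions $1/(\lambda+s)$ with $s>0$ and $\arctan(\nu/\lambda)$ with $\nu>0$.
The weights do not all vanish, since $\chi_\bullet>0$ on the positive axis.
Each of these functions has a negative derivative on that axis. Each also
satisfies (i), because
$2\im\arctan(\nu/\lambda)=\log|(\lambda-i\nu)/(\lambda+i\nu)|$. This proves (i)
and (ii). \done

\subhead{Proof of Theorem 2}
The operator $B^*JB$ is compact. By the Fredholm alternative, every spectral
point of $\cL$ with $\re\lambda>0$ is an eigenvalue. Let $\cL f=\lambda f$ with
$f\neq0$, and put $m=Bf$ and $b=Jm$. In this proof $m$ and $b$ denote
perturbations. We have $f=R(\lambda)B^*b$, so that $b\ne0$ and
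\begin{equation}
m=\chi(\lambda)Jm .
\label{char}
\end{equation}
Conversely, a solution $m$ of (\ref{char}) gives $f=R(\lambda)B^*Jm$ with
$\cL f=\lambda f$ and $Bf=m$. Hence the eigenspace is isomorphic to the solution
space of (\ref{char}). The number $(b,\chi(\lambda)b)=(Jm,m)$ is real because
$J$ is self-adjoint. By Lemma~2(i), $\lambda$ is real.

Suppose that $(\cL-\lambda)f_1=f$, and put $m_1=Bf_1$ and $b_1=Jm_1$. Then
$f_1=RB^*b_1-R^2B^*b$, and so $m_1=\chi b_1+\chi'b$. On the other hand,
\[
(b,m_1)=(m,b_1)=(b,\chi b_1).
\]
Thus $(b,\chi'b)=0$, which contradicts Lemma~2(ii). Therefore $\lambda$ is
semisimple.

We count the eigenvalues by a Birman--Schwinger argument. Put $\chi(0)=\chi_0$.
For each $\lambda\ge0$, the entries of $\chi(\lambda)$ are positive continuous
functions of the bounded variable $A$, so $\chi(\lambda)$ has a bounded
inverse. Let $\mu_1(\lambda)\ge\mu_2(\lambda)\ge\cdots$ be the positive
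eigenvalues of
\[
Z(\lambda)=\chi(\lambda)^{1/2}J\chi(\lambda)^{1/2},
\]
followed by zeros if there are finitely many. By (\ref{char}), the multiplicity
of $\lambda>0$ as an eigenvalue of $\cL$ is the number of $k$ with
$\mu_k(\lambda)=1$.

By Lemma~2 and dominated convergence, $\chi(\lambda)^{1/2}$ is uniformly
bounded and strongly continuous on $[0,\infty)$. Since $J$ is compact, $Z$ is
continuous in norm, and each $\mu_k$ is continuous on $[0,\infty)$. Also
$\mu_k(\lambda)\le\|J\|/\lambda$. Whenever $\mu_k(\lambda)>0$,
\[
\mu_k(\lambda)=\max_{\dim\mathcal E=k}\ \min_{0\ne m\in\mathcal E}
\frac{(m,Jm)}{(m,\chi(\lambda)^{-1}m)} .
\]
Take a maximizing subspace and lower $\lambda$. By Lemma~2(ii), the quotient
increases strictly at every point of the compact unit sphere of that subspace.
Hence $\mu_k$ is strictly decreasing as long as it is positive. It takes the
value $1$ on $(0,\infty)$ exactly once if $\mu_k(0)>1$, and never otherwise. By
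(\ref{index}), the total multiplicity is $n_{\bar g}(h)$.

For the last assertion we use two facts on strongly continuous semigroups
(Ref.~\cite{en}, Sec.~IV.2). A compact perturbation of the generator does not
change the essential growth bound. The growth bound is the larger of the
essential growth bound and the spectral bound. For $\cL$, the former is at most
$0$ by (\ref{poly}), and the latter is at most $0$ if $n_{\bar g}(h)=0$. \done

Thus, in both models, a solution is stable exactly when $n_K(h)=0$. The proof
did not use the condition $g(\omega)<g(0)$, so Theorem~2 also holds for the
uniform density.

\head{Correspondence of solutions for all interactions}
The Mexican-hat type interaction is $J=J_0+J_1\cos(\theta-\theta')$, with
$\theta$ uniform on the circle and $J_0,J_1>0$. With the names used in
Refs.~\cite{ukko,uko}, we call $h=x$ a uniform solution, $h=xe^{i\theta}$ a
spinning solution, and $h=x+iy\cos\theta$ a pendulum solution, where $x,y>0$.
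We can now state the main result.

\begin{stmt}{Theorem 3}
Let $g$ be one-humped and $T>0$. The following are equivalent.

{\rm(a)} $g=g_T$.

{\rm(b)} For every interaction, the SCE and the SPE have the same solutions
$h$, with the same local means $m$. For each solution, the number of
eigenvalues of $\cL$ in $\re\lambda>0$, counted with multiplicity, equals the
Morse index of the XY free energy.

{\rm(c)} A pendulum solution exists for the same pairs $(J_0,J_1)$ in the two
models.

{\rm(d)} A stable spinning solution exists for the same pairs $(J_0,J_1)$ in
the two models.
\end{stmt}

By Theorem~1, $g_T$ is one-humped and has the kernel $\bar u_\beta$. Theorem~2
therefore shows that (a) implies (b). Clearly (b) implies (c) and (d). To prove
the converses, we study (\ref{sce}) with a general kernel. From here on, $K$ is
the kernel of either model.

\subhead{Interactions with one or two order parameters}
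The next result extends the correspondence for the uniform interaction, and it
holds for every one-humped $g$. The argument is the one used for low-rank
factorizations of convex matrix problems \cite{bm,jbas}.

\begin{stmt}{Proposition 1}
Let $J$ be given by {\rm(\ref{finite})} with $L\le2$. In either model, a
solution is stable if and only if $S\ge0$. Stable solutions exist, and they all
have the same modulus $|h|$. They are non-zero if and only if $K(0)\|J\|>1$. If
$L=1$, or if $q_1^2,q_1q_2,q_2^2$ are linearly independent, the stable solution
is unique up to a global rotation and reflection of the phases.
\end{stmt}

Since $\bar g(0)=\pi g(0)/2$ and $\bar u_\beta(0)=\beta/2$, the two thresholds
agree when $T=1/(\pi g(0))$.

\pf If $S\ge0$, then $\cH\ge0$ by (\ref{hess}). If $h$ is real, then
$\cH(ie)=e^TSe$ for real $e$, so stability implies $S\ge0$. These two facts
hold for every $L$. Now let $L\le2$. If $\re c$ and $\im c$ are linearly
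dependent, a rotation makes $h$ real. Otherwise $Sc=0$ forces $S=0$. This
proves the first assertion.

Since $M\le1$, $\Phi$ tends to infinity with $|c|$, and its minimizer is a
stable solution. Let $c$ and $\tilde c$ be two stable solutions. Using
$Sc=\tilde S\tilde c=0$, we get
\[
0\le\tilde c^{\,*}S\tilde c+c^*\tilde Sc
=\bigl\bra[K(\tilde A)-K(A)](\tilde A^2-A^2)\bigr\ket .
\]
As $K$ is strictly decreasing, $A=\tilde A$. By (\ref{index}), the solution
$h=0$ is stable exactly when $K(0)\|J\|\le1$. Finally, under the last
hypothesis, $A^2=\sum_{l,l'}\re(\bar c_lc_{l'})q_lq_{l'}$ determines the Gram
matrix of the plane vectors $c_l$. This determines them up to an orthogonal
map. \done

\subhead{Mexican-hat type interaction}
Here $q=(1,\cos\theta,\sin\theta)$ and $a=(J_0,J_1,J_1)$, and we write
$e=(e_0,e_1,e_2)$. We put $\xi=1/J_0$ and $\eta=1/J_1$.

The uniform solution is determined by $K(x)=\xi$. It is real, and
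$S=\diag(0,\eta-\xi/2,\eta-\xi/2)$. So it is stable if and only if
$J_1\le2J_0$, whatever the kernel.

The spinning solution is determined by $K(x)=2\eta$, and
$S=\diag(\xi-K(x),0,0)$. In (\ref{hess}), $\re(\bar he_0)$ contains only odd
harmonics of $\theta$, and $\re[\bar h(e_1\cos\theta+e_2\sin\theta)]$ only even
ones. Hence $\cH$ is the sum of $[\xi-K(x)-xK'(x)/2]\,|e_0|^2$ and a
non-negative form in $(e_1,e_2)$. A stable spinning solution therefore exists
if and only if, for some $x>0$,
\begin{equation}
2\eta=K(x),\qquad\xi\ge K(x)+\tfrac12xK'(x).
\label{spin}
\end{equation}

Next, we consider the pendulum solution. For
$A=\sqrt{x^2+y^2\cos^2\theta}$ with $x\ge0$ and $y>0$, integration by parts
gives
\begin{equation}
\bra K(A)\cos2\theta\ket=-y^2\bra\varpi(A)\cos^2\theta\sin^2\theta\ket<0 .
\label{parts}
\end{equation}
This is valid also for $x=0$, since $A^2\varpi=K-M'$ is bounded. We define
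\[
F(y)=\bra K(y|\cos\theta|)\ket,\qquad
G(y)=\bra K(y|\cos\theta|)\cos^2\theta\ket,\qquad D=F-G .
\]
These functions decrease strictly to $0$ from $K(0)$, $K(0)/2$ and $K(0)/2$,
respectively. Equation (\ref{parts}) with $x=0$ says that
\begin{equation}
yD'(y)=2G(y)-F(y)<0 .
\label{Dode}
\end{equation}
We claim that a pendulum solution exists if and only if, for some $y_0>0$,
\begin{equation}
\eta=G(y_0),\qquad2\eta<\xi<F(y_0).
\label{pend}
\end{equation}
This is the range found in Ref.~\cite{ukko}. We derive it here because we also
need its necessity.

A field $c_0+c_1\cos\theta$ solves (\ref{sce}) for $J$ if and only if it does
so for $\hat J=J_0+J_1\cos\theta\cos\theta'$. By Proposition~1, $\hat J$ has
one stable solution up to rotation and reflection. Its modulus must be invariant
under $\theta\to\pi-\theta$, so it can be written as $x+iy\cos\theta$ with
$x,y\ge0$. For fields of this form, the matrix $S$ of $\hat J$ is
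\[
\hat S=\diag\bigl(\xi-\bra K(A)\ket,\ \eta-\bra K(A)\cos^2\theta\ket\bigr).
\]
A pendulum solution has $\hat S=0$, so it is stable for $\hat J$. Consequently,
a pendulum solution exists exactly when no solution with $xy=0$ has
$\hat S\ge0$, and it is then unique. The solutions with $xy=0$ and $\hat S\ge0$
are
\begin{align*}
h&=0,&&\text{when }\xi\ge K(0)\text{ and }2\eta\ge K(0),\\
h&=x,&&\text{when }\xi<K(0)\text{ and }\xi\le2\eta,\\
h&=iy_0\cos\theta,&&\text{when }\eta=G(y_0)\text{ and }\xi\ge F(y_0).
\end{align*}
The complement of these three regions is (\ref{pend}), as claimed.

The stability of the pendulum solution for $J$ itself also follows. We have
$S=\diag(0,0,\bra K(A)\cos2\theta\ket)$. By (\ref{parts}) and the symmetries
$\theta\to-\theta$ and $\theta\to\pi-\theta$,
\[
\cH=\bigl\bra\varpi\,[\re\bar h(e_0+e_1\cos\theta)]^2\bigr\ket
+(\re e_2)^2\bigl\bra\varpi\sin^2\theta\,(x^2-y^2\cos^2\theta)\bigr\ket .
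\]
Thus it is stable if and only if the last average is non-negative. For the
network, the phase boundaries were located in Ref.~\cite{uko} from the merging
of branches and by simulation. By Theorem~2, the conditions obtained here are
exact criteria for the spectrum of the linearized dynamics.

\subhead{End of the proof of Theorem 3}
We use an elementary remark. Suppose that two $C^1$ bijections $f_1,f_2$ from
$(0,\infty)$ onto the same interval satisfy $xf'=-\Psi(f)$, with the same
continuous $\Psi>0$. Separation of variables then gives $f_1(x)=f_2(\kappa x)$
for a constant $\kappa>0$.

Assume (d). The lower bound on $\xi$ in (\ref{spin}) equals $(K+M')/2$, which
is positive. So the region (\ref{spin}) determines $K(0)$, and it determines
$xK'$ as a function of $K$. By the remark,
\begin{equation}
\bar g(A)=\bar u_\beta(\kappa A)\qquad(A>0).
\label{scale}
\end{equation}

Assume (c). By (\ref{Dode}), the interval of $\xi$ in (\ref{pend}) is never
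empty. So the region (\ref{pend}) determines the curve $\{(F(y),G(y)):y>0\}$.
By (\ref{Dode}) again, this curve determines $yD'$ as a function of $D$. The
remark gives $D_{\rm osc}(y)=D_{\rm XY}(\kappa y)$. Now $\pi D$ is the
transform (\ref{bar}) of $K$. This transform commutes with dilations, and it is
injective by (\ref{inj}). Hence (\ref{scale}) holds in this case too.

We multiply (\ref{scale}) by $A$ and let $A\to\infty$. Since $M(\infty)=1$ in
both models, $\kappa=1$. Theorem~1 then gives $g=g_T$. \done

For example, the Gaussian density is not of the form $g_T$, because of its
tail. The Lorentzian density of half-width $\Delta$ is not either: its value at
$0$ requires $T=\Delta$, and its tail requires $T=2\Delta$. For these densities
no choice of $T$ makes the two Mexican-hat phase diagrams coincide.

\head{Application to associative memory}
Let $q_1,\dots,q_L$, $L\ge2$, be independent patterns which take the values
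$\pm1$ with equal probability, and let $a_l=J_*$ with $J_*K(0)>1$. Let $x>0$
solve $K(x)=1/J_*$. For any angle $\vartheta$, the field
\begin{equation}
h=x\,(q_1\cos\vartheta+iq_2\sin\vartheta)
\end{equation}
has the constant modulus $x$. Hence $S=0$, and $h$ is a solution. This family
is the continuous solution of Ref.~\cite{ukko}. In simulations of a finite
network, a noisy oscillation along the family was observed there, and it was
attributed to the finite size. By (\ref{hess}), $\cH\ge0$ on the whole family.
Theorem~2 shows that at $N=\infty$ no perturbation grows exponentially in the
linearized dynamics, for any $L$ and any one-humped $g$. In the linear sense,
therefore, the continuous solution has the same stability in both models, which
supports that interpretation.

\medskip
To summarize, the solutions of the oscillator network and of the XY model agree
for all bounded symmetric interactions, together with their numbers of unstable
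directions, precisely when the one-humped frequency density is $g_T$. For any
other one-humped density the phase diagrams differ, but the rule that decides
stability is the same: a solution is stable exactly when the second variation of
(\ref{free}), formed with the kernel of the model, is non-negative. In
particular, no solution has an exponentially growing oscillatory mode.

The agreement concerns local fields and order parameters, and not the full
distributions of the phases. We have not treated nonlinear stability or finite
$N$. Couplings of order $N^{-1/2}$, as in Ref.~\cite{ku}, are outside our
setting, and it remains to be seen whether $g_T$ plays a similar role for them.

\end{document}
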